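# Minimal Excitation for Air-Velocity Estimation from Noisy Pitot, Barometric and Inertial Measurements in Near-Steady Flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how weak a maneuver can be if an unmanned aerial vehicle (UAV) is to estimate its air velocity from one Pitot tube, a barometer, a magnetometer and an inertial measurement unit (IMU). The sensors are unbiased and carry white noise of known small amplitude $\sigma$, and the wind is constant and horizontal. The flight is near-steady, of bounded speed, independent of the noise and headed away from the magnetic meridian, with an unknown yaw oscillation of size $\epsilon$. There are two contributions.

(i) The minimax mean-square error is of order $\min\{1,\ \sigma^2/\epsilon+\sigma^3/\epsilon^2\}$. Accurate estimation is therefore possible exactly when $\epsilon\gg\sigma^{3/2}$, far below the noise level. Above this threshold, a recursive observer attains the optimal order from any initial estimate, without knowing $\epsilon$.

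(ii) A small-noise limit is derived for Riccati observers and extended Kalman filters of general nonlinear systems near a manifold of indistinguishable equilibria. It requires transverse detectability and stabilizability, and flatness of the manifold in the error coordinates. With exact noise covariances and no excitation, the estimate descends the gradient of the information rate of the sensors. For the UAV, such filters leave the true state on uniformly observable sideslipping flights with $\epsilon=O(\sigma)$, while their reported covariance tends to zero.

## 1. Introduction

A fixed-wing UAV usually carries a single Pitot tube, which measures one component of its air velocity. Without GNSS or an aerodynamic model, the lateral component is revealed only by rotations of the probe. Since most of a mission is flown close to trim, it is important to know how much rotation is needed.

Oliveira et al. (2024) designed a locally convergent Pitot-aided observer in the Riccati framework of Hamel and Samson (2018). Nyoba Tchonkeu, Berkane and Hamel (2025) added a barometer and a magnetometer so that yaw is the only rotation required, and proposed their observability conditions as a guide to trajectory planning. Their paper is the starting point of the present one. The same authors later obtained almost-global stability with a Pitot-aided cascade (2026). In its flight tests, the single-probe configuration had large lateral errors, which they attribute to weak excitation.

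These guarantees rest on uniform observability (UO) of the noise-free trajectory, which can hold for arbitrarily small maneuvers. They do not say how small a maneuver remains usable. The difficulty is that the maneuver is itself known only through noisy sensors, so noise can be mistaken for excitation.

Spurious information in the extended Kalman filter (EKF) is well documented (Julier and Uhlmann, 2001; Huang et al., 2010). For directions that are unobservable under every input, it can be removed by suitable error coordinates (Barrau and Bonnabel, 2015; Song et al., 2024). Those results do not cover directions that are unobservable only under special motions. Bias caused by input noise is classical in identification (Söderström, 2007), and Linden et al. (2007) observed it in an EKF.

This paper gives matching upper and lower bounds on the air-velocity error for the near-steady flights defined in Section 3. The threshold is $\epsilon\sim\sigma^{3/2}$. It then shows that the observer of Nyoba Tchonkeu et al. (2025) and the invariant EKFs, exactly tuned, already fail at $\epsilon\sim\sigma$ on flights in this class. The failure follows from a limit theorem for general systems, which also identifies where the estimate goes.

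Several tools are borrowed. The observer uses preintegration (Lupton and Sukkarieh, 2012), the accumulation of weak instruments (Chao and Swanson, 2005) and Gaussian data splitting (Leiner et al., 2025). The lower bound uses the degeneracy of mixture models (Chen, 1995). The limit theorem is related to the differential equation of Ljung (1979) for the EKF as a parameter estimator, and is proved with perturbed test functions (Kushner, 1984). Its gradient flow resembles the drift of stochastic gradient descent along a manifold of minima (Li et al., 2022). To our knowledge, the threshold and the gradient law for the filter are new.

Sections 2 and 3 give the notation and the problem. Section 4 constructs the observer, and Section 5 proves that its error has the optimal order. Section 6 treats Riccati observers, and Section 7 concludes.

## 2. Preliminary Material

The canonical basis vectors are $e_i$, and $u^\times v=u\times v$. We write $a\lesssim b$ or $a=O(b)$ for bounds whose constants do not depend on $\sigma$, $\epsilon$, time or the flight. The letter $c$ denotes a positive constant of this kind, which may change from line to line.

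*Riccati equations* (Kailath et al., 2000). Let $(A,C)$ be detectable, $(A,S^{1/2})$ stabilizable and $Q>0$, and put
$$\mathrm{Ric}(P)=AP+PA^\top+S-PC^\top QCP.$$
This map has a unique zero $\Sigma\ge0$, and $\bar A=A-\Sigma C^\top QC$ is Hurwitz. Hence $\Sigma$ depends analytically on the data. Every solution of $\dot P=\mathrm{Ric}(P)$ with $P(0)\ge0$ converges exponentially to $\Sigma$. If $Q=I$, $S=BB^\top$ and $\mathcal G=C(\mathrm iwI-A)^{-1}B$, then
$$\det(I+\mathcal G\mathcal G^*)=\left|\det(\mathrm iwI-\bar A)/\det(\mathrm iwI-A)\right|^2.\tag{1}$$

*Two-point bounds* (see Tsybakov, 2009). The squared Hellinger distance $d_H^2=\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_1})^2$ is jointly convex and subadditive over products. If $d_H\le1/2$ and the quantity to be estimated differs by $\delta$ between the two laws, then every estimator has mean-square error at least $\delta^2/16$ under one of them. Along a smooth path of laws, $d_H$ is at most half the integral of the square root of the Fisher information, as follows by differentiating the square root of the density.

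## 3. Problem Description

Let $R\in\mathrm{SO}(3)$ be the attitude, $v$ the air velocity in the inertial frame, $V_a=R^\top v$, and $h$ the vertical coordinate. In constant horizontal wind,
$$\dot R=R\omega^\times,\qquad \dot v=Ra+ge_3,\qquad \dot h=e_3^\top v.\tag{2}$$
The probe points along $b=Re_1$. The Pitot, magnetic and barometric outputs are
$$y_p=b^\top v,\qquad y_m=R^\top m,\qquad y_b=h,$$
where the known unit vector $m$ is not vertical. We choose the horizontal axes so that $m_2\ne0$.

Each signal $s\in\{\omega,a,y_p,y_m,y_b\}$ is recorded as
$$dY_s=s\,dt+\sigma\kappa_s\,dW_s.\tag{3}$$
The $W_s$ are independent standard Wiener processes. The level $\sigma$ and the fixed positive ratios $\kappa_\omega,\kappa_a,\kappa_p,\kappa_m,\kappa_b$ are known.

The unit of time is the length of the excitation window. Fix $\bar v>0$, $M\ge4\pi$ and $0<\mu<|m_2|$.

**Definition.** The class $\mathcal F_\epsilon$ consists of the deterministic solutions of (2), with piecewise continuous inputs, such that
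$$|v|\le\bar v,\qquad |b^\top(m\times e_3)|\ge\mu,\tag{4}$$
$$|\omega|\le M\epsilon,\qquad|\dot v|\le M\epsilon,\tag{5}$$
and such that, for every integer $k\ge0$, the heading change $\psi_k(s)=b(k+s)^\top(e_3\times b(k))$ satisfies
$$\min_{c_0,c_1\in\mathbb R}\int_0^1(\psi_k(s)-c_0-c_1s)^2\,ds\ge\epsilon^2.\tag{6}$$

Condition (4) bounds the speed and keeps the probe away from the plane of the magnetic meridian. Condition (5) defines near-steady flight, and (6) is persistent excitation in yaw. The affine trend is removed because, within a window, a steady turn with sideslip affects the Pitot signal like a pitch error.

The motion is otherwise arbitrary and three-dimensional. Neither the trim state nor the waveform of the maneuver is known. The objective is to find the smallest mean-square error on $V_a$ that can be guaranteed over $\mathcal F_\epsilon$.

## 4. Proposed Observer Design

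The observer carries a single scalar from one window to the next, an estimate of $\vartheta_k=m^\top v(k)$. This component can be propagated without knowing the attitude.

### 4.1 Reduction to a scalar state

On the window $[k,k+1]$, with local time $s$, define
$$\Phi(s)=R(k)^\top R(k+s),\qquad\beta=\Phi e_1,\qquad\alpha(s)=\int_0^s\Phi a,\qquad\bar m=\int_0^1\Phi y_m=R(k)^\top m.$$
These quantities depend only on the noise-free signals in the window. Put $V=V_a(k)$ and $z=R(k)^\top e_3$, so that
$$R(k)^\top v(k+s)=V+gsz+\alpha(s).$$
Let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $J=\lceil M\rceil$. With $\vartheta=\vartheta_k$, the true state satisfies
$$\bar m^\top V=\vartheta,\qquad\bar m^\top z=m_3,\tag{7}$$
$$\int_0^1p_j\Big(s\,z^\top V+\tfrac g2s^2+z^\top\!\int_0^s\alpha-y_b\Big)ds=0,\qquad j=1,2,\tag{8}$$
$$r_j:=\int_0^1p_j\big(\beta^\top(V+gsz+\alpha)-y_p\big)ds=0,\qquad j=0,\dots,J.\tag{9}$$
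Let the vector $D$ collect $\Phi(1)$, $\alpha(1)$, $\bar m$ and the integrals that form the coefficients of (8)–(9). Denote its true value by $D_k$. Then
$$\vartheta_{k+1}-\vartheta_k=\Delta(D_k),\qquad\Delta(D):=gm_3+\bar m^\top\alpha(1).$$

We solve the six equations (7), (8) and $r_0=r_1=0$ for $(V,z)$. Consider first a trim flight, that is, one with $\omega=0$ and $\dot v=0$, satisfying (4) and with true values $(V^0,z^0)$. Then $\Phi=I$ and $\alpha=-gsz^0$. Up to a constant invertible linear combination, the six equations are
$$e_1^\top(z-z^0)=z^{0\top}(z-z^0)=\bar m^\top(z-z^0)=0,$$
$$e_1^\top V=e_1^\top V^0,\qquad z^\top V=z^{0\top}V^0,\qquad\bar m^\top V=\vartheta.$$
By (4), $|\det(e_1,z^0,\bar m)|\ge\mu$. The unique solution is therefore
$$z=z^0,\qquad V=V^0+(\vartheta-\bar m^\top V^0)\,\frac{z^0\times e_1}{\bar m^\top(z^0\times e_1)},\tag{10}$$
and the Jacobian there is block triangular and invertible.

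The data of these trim flights form a compact set $\mathcal D_0$. By the implicit function theorem, (10) extends to a smooth, locally unique solution $(V,z)(\vartheta,D)$ on a fixed neighborhood of $[-\bar v,\bar v]\times\mathcal D_0$. Substituting this solution, define the residual, its slope and the end-of-window velocity by
$$r(\vartheta,D)=(r_2,\dots,r_J)^\top,\qquad\varphi(D)=\partial_\vartheta r(0,D),\qquad\mathsf V(\vartheta,D)=\Phi(1)^\top(V+gz+\alpha(1)).$$
Let $\mathsf R(\vartheta,D)$ be the rotation that maps the right-handed Gram–Schmidt frame of $(\Phi(1)^\top z,\Phi(1)^\top\bar m)$ to that of $(e_3,m)$.

To define these maps for all data, multiply $r,\varphi,\Delta,\mathsf V$ by smooth, compactly supported cutoffs equal to one on a smaller neighborhood. Set $\mathsf R=I$ outside that smaller neighborhood.

### 4.2 The recursion

A correction $-\varphi^\top r$ computed from a single record would correlate the noise in the slope with the noise in the residual. To avoid this, the observer generates independent standard Wiener processes $\tilde W_s$ and forms
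$$Y_s^\pm=Y_s\pm\sigma\kappa_s\tilde W_s.$$
The processes $W_s+\tilde W_s$ and $W_s-\tilde W_s$ are independent. Thus $Y^+$ and $Y^-$ are independent records of the same flight, each with noise level $\sqrt2\sigma$.

Compute $D_k^\pm$ from $Y^\pm$ by replacing each signal times $ds$ with its recorded increment. The rotation is integrated in the Stratonovich sense, $d\Phi^\pm=\Phi^\pm\circ(dY_\omega^\pm)^\times$, from $\Phi^\pm(0)=I$. The observer is
$$\begin{aligned}
\iota_k&=\frac{\varphi(D_k^-)}{\sqrt{\sigma^2+|\varphi(D_k^-)|^2}},\\
\hat\vartheta_{k+1}&=\operatorname{sat}\big(\hat\vartheta_k+\Delta(D_k^+)-\iota_k^\top r(\hat\vartheta_k,D_k^+)\big),\\
\hat V_a(k+1)&=\mathsf V(\hat\vartheta_k,D_k^+),\qquad\hat R(k+1)=\mathsf R(\hat\vartheta_k,D_k^+),
\end{aligned}\tag{11}$$
where $\operatorname{sat}$ is the projection onto $[-\bar v,\bar v]$. It uses neither $\epsilon$ nor an initial attitude.

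## 5. Observability and Error Analysis

The following lemma converts the excitation condition into a slope of the residual, and describes the noise in the data.

**Lemma 1.** *For small $\sigma$ and $\epsilon$, every flight in $\mathcal F_\epsilon$ has the following properties, with $\varphi_k=\varphi(D_k)$.*

*(a) One has $\epsilon/2\le|\varphi_k|\lesssim\epsilon$, $\mathsf V(\vartheta_k,D_k)=V_a(k+1)$ and $\mathsf R(\vartheta_k,D_k)=R(k+1)$. Uniformly in $|\vartheta|\le\bar v$,*
$$r(\vartheta,D_k)=(\varphi_k+O(\epsilon^2))(\vartheta-\vartheta_k),\qquad\partial_\vartheta\mathsf R(\vartheta,D_k)=O(\epsilon).$$

*(b) The vectors $D_k^\pm$ are mutually independent, and $D_k^\pm=D_k+\sigma Z_k^\pm+O(\sigma^2)$ in $L^4$. Each $Z_k^\pm$ is centered Gaussian with bounded covariance.*

*Proof.* See Appendix A. ∎

Define
$$\lambda=\frac{\epsilon^2}{\epsilon+\sigma},\qquad\mathcal E=\frac{\sigma^2}{\lambda}=\frac{\sigma^2}{\epsilon}+\frac{\sigma^3}{\epsilon^2},$$
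and note that $\lambda\le\epsilon\min\{1,\epsilon/\sigma\}\le2\lambda$.

**Theorem 2.** *Let $\sigma$ and $\epsilon$ be sufficiently small, with $\epsilon\ge\sigma^{3/2}$. For every flight in $\mathcal F_\epsilon$, every $\hat\vartheta_0\in[-\bar v,\bar v]$ and every $k\ge1$, the observer (11) satisfies*
$$\mathbb E|\hat V_a(k)-V_a(k)|^2\lesssim|\hat\vartheta_0-\vartheta_0|^2e^{-c\lambda k}+\mathcal E,$$
$$\mathbb E\|\hat R(k)-R(k)\|^2\lesssim\epsilon^2e^{-c\lambda k}+\sigma^2.$$

*Proof.* We first bound the mean of the instrument $\iota_k$. The map $n(y)=y/\sqrt{1+|y|^2}$ is odd and 1-Lipschitz, and its Jacobian satisfies $n'(y)\ge(1+|y|^2)^{-3/2}I$. Put $u=\varphi_k/|\varphi_k|$ and $s=|\varphi_k|/\sigma$. By Lemma 1(b) and Taylor's formula,
$$\mathbb E\iota_k=\mathbb E\,n(su+Z)+O(\sigma),$$
where $Z$ is centered Gaussian with bounded covariance. Since $Z$ is symmetric,
$$u^\top\mathbb E\,n(su+Z)=\tfrac12\,\mathbb E\int_{-s}^su^\top n'(Z+tu)\,u\,dt\ge c\min\{1,s\}.$$
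Consequently,
$$\mathbb E\,\iota_k^\top\varphi_k\ge c\lambda-O(\sigma\epsilon).\tag{12}$$

Let $\tilde\vartheta_k=\hat\vartheta_k-\vartheta_k$. Saturation does not increase the error. By Lemma 1(a),
$$|\tilde\vartheta_{k+1}|\le\big|(1-\iota_k^\top\bar\varphi_k)\tilde\vartheta_k+w_k\big|,$$
where $\bar\varphi_k=\varphi_k+O(\epsilon^2)$ is a function of $\hat\vartheta_k$, and
$$w_k=\Delta(D_k^+)-\Delta(D_k)-\iota_k^\top\big(r(\hat\vartheta_k,D_k^+)-r(\hat\vartheta_k,D_k)\big).$$
The variables $\hat\vartheta_k$, $\iota_k$ and $D_k^+$ are independent, and $|\iota_k|\le1$. Conditionally on the first two, Taylor's formula and Lemma 1(b) show that $w_k$ has mean $O(\sigma^2)$ and second moment $O(\sigma^2)$. Since $\tilde\vartheta_k$ is bounded, (12) gives
$$\mathbb E\tilde\vartheta_{k+1}^2\le\big(1-2c\lambda+O(\sigma\epsilon+\epsilon^2)\big)\,\mathbb E\tilde\vartheta_k^2+O(\sigma^2).$$
Now $\epsilon^2/\lambda=\epsilon+\sigma$ and $\sigma\epsilon/\lambda\le\sigma+\sqrt\sigma$ are small. The factor is therefore at most $1-c\lambda$, and
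$$\mathbb E\tilde\vartheta_k^2\le e^{-c\lambda k}\tilde\vartheta_0^2+O(\sigma^2/\lambda).$$

Finally, Lemma 1(a) and the boundedness of $\mathsf V$ and $\mathsf R$ give
$$|\hat V_a(k+1)-V_a(k+1)|\lesssim|\tilde\vartheta_k|+|D_k^+-D_k|,$$
$$\|\hat R(k+1)-R(k+1)\|\lesssim\epsilon|\tilde\vartheta_k|+|D_k^+-D_k|.$$
Both claims follow, because $\epsilon^2\mathcal E\lesssim\sigma^2$. ∎

No estimator can improve on this order for the air velocity.

**Theorem 3.** *Let $\sigma$ and $\epsilon$ be sufficiently small, and let $k\ge1/\lambda$ be an integer. Every estimator based on the records (3) up to time $k$ satisfies*
$$\sup_{\mathcal F_\epsilon}\mathbb E|\hat V_a(k)-V_a(k)|^2\ge c\min\{1,\mathcal E\}.$$
*This holds even if the estimator is randomized and knows $\epsilon$ and the initial state.*

*Proof.* Let $N=\lceil1/\lambda\rceil$ and $\delta=\delta_0\min\{1,\sqrt{\mathcal E}\}$, with a constant $\delta_0\le\min\{1,\bar v/2\}$ to be chosen. Draw independent uniform signs $s_j$, and set
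$$R=\exp(\psi e_3^\times),\qquad\psi(t)=2\epsilon s_j(1-\cos2\pi t)\ \text{ on }[j,j+1],\qquad v=(\bar v/2,\theta(t),0)^\top,\qquad h=0.$$
Under hypothesis 0, $\theta\equiv0$. Under hypothesis 1, $\theta$ increases linearly from $0$ to $\delta$ on $[k-N,k]$ and is constant before and after.

Here $|\omega|\le4\pi\epsilon$ and $|\dot v|\le\lambda\le\epsilon$. The left side of (6) equals $2\epsilon^2+O(\epsilon^4)$, since $\cos2\pi s$ is orthogonal to affine functions. All these flights thus belong to $\mathcal F_\epsilon$. They share their initial state, and $V_a(k)$ differs by $\delta$ between the hypotheses.

Under each hypothesis the windows are independent. On one window, the signals divided by their noise amplitudes form an element $\mathsf e+s_j\mathsf o$ of $L^2$, observed in unit white noise. The only signals that depend on the hypothesis are
$$a=\dot\theta\,(\sin\psi,\cos\psi,0)^\top-ge_3,\qquad y_p=\tfrac{\bar v}2\cos\psi+\theta\sin\psi.$$
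With subscripts denoting the hypothesis, it follows that
$$\|\mathsf e_1-\mathsf e_0\|\lesssim\delta\lambda/\sigma,\qquad\|\mathsf o_1-\mathsf o_0\|\lesssim\delta\epsilon/\sigma,\qquad\|\mathsf o_i\|\lesssim\epsilon/\sigma.$$

By convexity, changing $\mathsf e_0$ to $\mathsf e_1$ moves the law by at most $\|\mathsf e_1-\mathsf e_0\|/2$ in Hellinger distance. To change $\mathsf o$, subtract $\mathsf e_1$ from the observation and call the result $X$. Its likelihood relative to white noise is $e^{-\|\mathsf o\|^2/2}\cosh\langle\mathsf o,X\rangle$. The score in the direction $\mathsf d=\mathsf o_1-\mathsf o_0$ is
$$\langle\mathsf d,X\rangle\tanh\langle\mathsf o,X\rangle-\langle\mathsf d,\mathsf o\rangle.$$
Its variance is at most $\|\mathsf d\|^2$, which is the information when the sign is revealed. If $\|\mathsf o\|\le1$, the variance is also at most
$$\mathbb E\big[\langle\mathsf d,X\rangle^2\langle\mathsf o,X\rangle^2\big]\lesssim\|\mathsf d\|^2\|\mathsf o\|^2.$$
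Integrating along the segment from $\mathsf o_0$ to $\mathsf o_1$ gives, for one window,
$$d_H\lesssim\frac{\delta\lambda}\sigma+\frac{\delta\epsilon}\sigma\min\Big\{1,\frac\epsilon\sigma\Big\}\lesssim\frac{\delta\lambda}\sigma.$$

Only $N\le2/\lambda$ windows differ. The full records therefore satisfy $d_H^2\lesssim\delta^2/\mathcal E\le\delta_0^2$. Choose $\delta_0$ so that $d_H\le1/2$, and apply the two-point bound. The supremum over flights is at least the average over the signs. ∎

When $\epsilon<\sigma^{3/2}$, one has $\mathcal E>1$, and the zero estimate has squared error at most $\bar v^2$. Theorems 2 and 3 thus show that the long-run minimax error is of order
$$\boxed{\ \min\Big\{1,\ \frac{\sigma^2}{\epsilon}+\frac{\sigma^3}{\epsilon^2}\Big\}.\ }$$
It tends to zero if and only if $\epsilon/\sigma^{3/2}\to\infty$.

The term $\sigma^2/\epsilon$ is the equilibrium of the scalar Riccati equation $\dot p=\sigma^2-p^2\epsilon^2/\sigma^2$, which treats the maneuver as known. The term $\sigma^3/\epsilon^2$ arises because the maneuver must be measured. For $\sigma^{3/2}\ll\epsilon\ll\sigma$, the oscillation is far smaller than the noise in any one window, yet the air velocity can be recovered.

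## 6. Riccati Observers under Weak Excitation

### 6.1 General systems

Consider a smooth system with state $\xi=(x,\theta)$, where $x\in\mathbb R^n$ and $\theta$ lies in an open subset of $\mathbb R^d$:
$$\dot\xi=f(\xi)+G(\xi)u,\qquad y=\mathsf h(\xi),\qquad f(0,\theta)=0,\qquad\mathsf h(0,\theta)=0.$$
For $u=0$, the manifold $\mathcal M=\{x=0\}$ consists of indistinguishable equilibria. After scaling inputs and outputs, the records are
$$dU=u\,dt+\sigma\,dW_1,\qquad dY=y\,dt+\sigma\,dW_2,$$
with independent standard Wiener processes $W_1,W_2$.

We study observers of the following Itô form, with all coefficients evaluated at $\hat\xi$:
$$\begin{aligned}
d\delta&=L(dY-\mathsf h\,dt),\qquad L=P\,\mathrm D\mathsf h^\top Q,\\
d\hat\xi&=f\,dt+G\,dU+d\delta+\sigma^2\mathsf r_1\,dt,\\
d\mathcal A&=\mathrm Df\,dt+\textstyle\sum_j\mathrm DG_j\,dU_j+\Gamma[d\delta],\\
dP&=d\mathcal A\,P+P\,d\mathcal A^\top+(S-LQ^{-1}L^\top+\sigma^2\mathsf r_2)\,dt.
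\end{aligned}\tag{13}$$
Here $Q>0$ is constant, $S(\xi)\ge0$ is smooth, and $\Gamma(\xi)[\cdot]$ is a matrix-valued linear map, smooth in $\xi$. The remainders satisfy $|\mathsf r_1|\lesssim1+\|L\|^2$ and $\|\mathsf r_2\|\lesssim(1+\|L\|^2)\|P\|$, locally uniformly in $\hat\xi$. The reported covariance is $\sigma^2P$. The tuning is called *exact* if $Q=I$ and $S=GG^\top$.

The correction $d\delta$ is an Itô integral, reflecting that the gain is computed before each new sample is used. The ordinary EKF has $\Gamma=0$. Suppose instead that a filter linearizes in a moving frame $E(\xi)$ and propagates $\bar P$. Itô's formula for $P=E\bar PE^\top$ then gives (13) with $\Gamma[\delta]=(\mathrm DE[\delta])E^{-1}$. The second-order terms, including those from Stratonovich integration of the inputs, go into $\mathsf r_1$ and $\mathsf r_2$.

At $(0,\theta)$, write
$$\mathrm D_xf=\begin{bmatrix}A\\A_2\end{bmatrix},\qquad G=\begin{bmatrix}B\\B_2\end{bmatrix},\qquad\mathrm D_x\mathsf h=C,$$
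and partition $S$ and $P$ accordingly. We make three assumptions.

- **(A1)** For every $\theta$, $(A,C)$ is detectable and $(A,S_{11}^{1/2})$ is stabilizable.
- **(A2)** On $\mathcal M$, $\Gamma[(0,e_i)](0,e_j)=0$ for all $i,j$.
- **(A3)** The true signals are deterministic, and $(u,y)/\sigma\to(\bar u,\bar y)$ uniformly in time as $\sigma\to0$. The limit is continuous and periodic, with zero mean.

For a moving frame, the flatness assumption (A2) says that the unobservable directions $E^{-1}(0,e_j)$ are constant along $\mathcal M$. This is the design principle of Song et al. (2024), restricted to $\mathcal M$.

Let $\Sigma(\theta)$ be the zero of the map $\mathrm{Ric}_\theta$ with data $(A,C,S_{11},Q)$. Put $K=\Sigma C^\top Q$ and $\bar A=A-KC$. For frozen $\theta$, and with $\partial_i=\partial/\partial\theta_i$, consider the stable linear system
$$\begin{aligned}
d\bar U&=\bar u\,dt+dW_1,\qquad d\nu=(\bar y-C\eta)\,dt+dW_2,\\
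d\eta&=A\eta\,dt+B\,d\bar U+K\,d\nu,\\
d\ell_i&=\big(\bar A\ell_i+(\partial_iA-K\partial_iC)\eta\big)dt+\partial_iB\,d\bar U+N_i\,d\nu,
\end{aligned}\tag{14}$$
where $N_i\nu$ is the $x$-component of $\Gamma[(K\nu,0)](0,e_i)$. Let $\Psi$ be the matrix with columns $C\ell_i+(\partial_iC)\eta$. Let $\langle\cdot\rangle$ denote expectation in the periodic steady state of (14), averaged over one period. Define
$$F=\langle\Psi^\top Q(\bar y-C\eta)\rangle,\qquad H=\langle\Psi^\top Q\Psi\rangle,\qquad q_0=-\bar A^{-1}(\Sigma A_2^\top+S_{12}),$$
$$S_0=S_{22}+A_2q_0+q_0^\top A_2^\top-q_0^\top C^\top QCq_0.$$
For exact tuning, define also
$$\mathcal I(\theta)=\tfrac12\operatorname{tr}(C\Sigma C^\top).$$
By Duncan (1970), this is the rate at which the noisy outputs convey information about the state of the linearized model. It does not depend on the error coordinates.

**Theorem 4.** *Assume (A1)–(A3). Let $\hat\xi(0)=(0,\theta_0)+O(\sigma)$ and $P(0)=P^0+O(\sigma)$, with $P^0\ge0$ fixed.*

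*(i) As $\sigma\to0$, the process $(\hat x,\hat\theta,\sigma P)(\tau/\sigma)$ converges in probability to $(0,\theta(\tau),\operatorname{diag}(0,\Pi(\tau)))$, where*
$$\theta'=\Pi F(\theta),\qquad\Pi'=S_0(\theta)-\Pi H(\theta)\Pi,\qquad\theta(0)=\theta_0,\quad\Pi(0)=0.\tag{15}$$
*The convergence is uniform on compact subintervals of the interval of existence of (15). Moreover, $S_0\ge TST^\top$ for a matrix of the form $T=[\,*\ \ I_d\,]$.*

*(ii) Suppose the tuning is exact. If $\dot{\bar x}=A\bar x+B\bar u$ has a periodic solution with $C\bar x=\bar y$ at a given $\theta$, then $F(\theta)=-\nabla\mathcal I(\theta)$. In particular, when $\bar u=0$ and $\bar y=0$,*
$$\boxed{\ \theta'=-\Pi\,\nabla\mathcal I(\theta)\ }\tag{16}$$
*for every $\Gamma$ satisfying (A2).*

*Proof.* Part (i) is proved in Appendix B. For (ii), put $e=\eta-\bar x$. Then
$$de=\bar Ae\,dt+B\,dW_1+K\,dW_2,\qquad d\nu=-Ce\,dt+dW_2.$$
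In steady state, $e$ is centered with covariance $\Sigma$. By Itô's formula, $X_i=\mathbb E[\ell_ie^\top]$ obeys a stable linear equation with constant coefficients, so
$$\bar AX_i+X_i\bar A^\top+(\partial_iA-K\partial_iC)\Sigma+(\partial_iB)B^\top+N_i(K^\top-C\Sigma)=0.$$
The last term is the only one involving $\Gamma$, and it vanishes because $K=\Sigma C^\top$.

Add this equation to its transpose. The result is a Lyapunov equation for $X_i+X_i^\top$. It coincides with the equation for $\partial_i\Sigma$ obtained by differentiating $\mathrm{Ric}_\theta(\Sigma)=0$. Hence $X_i+X_i^\top=\partial_i\Sigma$, and
$$F_i=-\mathbb E\big[(C\ell_i+(\partial_iC)\eta)^\top Ce\big]=-\tfrac12\operatorname{tr}\big(C(\partial_i\Sigma)C^\top\big)-\operatorname{tr}\big((\partial_iC)\Sigma C^\top\big)=-\partial_i\mathcal I.\qquad∎$$

Without excitation, an exactly tuned filter thus moves toward the equilibria at which its sensors would be least informative. A change of error coordinates that respects (A2) can alter the preconditioner $\Pi$, but not the potential $\mathcal I$.

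As an example, take a vehicle at rest with noisy odometry and one bearing measurement: $\dot x=u_1$, $\dot\theta=u_2$ and $y=\arctan(x/\theta)$, with range $\theta>0$. Then $\Sigma=\theta$ and $\mathcal I=1/(2\theta)$. The estimated range increases, in Cartesian and in polar coordinates alike.

### 6.2 Application to the Pitot–barometer system

Consider the level flights
$$R(t)=\exp\big(2\epsilon\cos(2\pi t)\,e_3^\times\big),\qquad v=(v_1,\theta^*,0)^\top,\qquad h=0,\tag{17}$$
with constant $v$, $|v|\le\bar v$, and lateral air velocity $\theta^*\ne0$.

Use the chart $R=\exp(\phi^\times)$, $v=(v_1+x_4,\theta,x_5)^\top$, $x=(\phi,x_4,x_5,h)$. The inputs are $\omega/\kappa_\omega$ and $(a+ge_3)/\kappa_a$. The outputs are $(y_p-v_1)/\kappa_p$, $(y_m-m)/\kappa_m$ and $y_b/\kappa_b$. System (2) then has the form of Section 6.1.

The observer of Nyoba Tchonkeu et al. (2025) uses the errors $(R\hat R^\top,\ v-\hat v,\ h-\hat h)$. With block-diagonal $Q$ and a scalar magnetometer block, it has the form (13). Along $\mathcal M$, the direction $\partial_\theta$ has the constant components $(0,e_2,0)$ in these errors, so (A2) holds. The same is true of the body-velocity error, and of the left- and right-invariant errors on $(\mathrm{SO}(3)\ltimes\mathbb R^3)\times\mathbb R$.

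**Theorem 5.** *For small $\epsilon>0$, the flight (17) belongs to $\mathcal F_\epsilon$ and is uniformly observable. Let $\sigma\to0$ with $\epsilon/\sigma\to\rho\in[0,\infty)$. Start an exactly tuned observer (13) satisfying (A2) at the true state, with $P(0)$ as in Theorem 4. For $\tau$ in the interval of existence of (15), its reported covariance at time $\tau/\sigma$ tends to zero, and*
$$(\hat V_a-V_a)(\tau/\sigma)\to(\theta(\tau)-\theta^*)\,e_2,$$
*both in probability. The limit has the following properties.*

*(a) For every $\rho$, the error $|\theta(\tau)-\theta^*|$ is strictly increasing.*

*(b) If $\rho=0$, the solution exists for all $\tau$ and $\theta(\tau)\to0$ exponentially, whatever the true value $\theta^*$.*

*(c) For large $\rho$, the solution exists for all $\tau$ and $\theta(\infty)-\theta^*=-c_*\theta^*\rho^{-2}+O(\rho^{-4})$, with $c_*>0$ independent of $\rho$.*

*Proof.* Membership in $\mathcal F_\epsilon$ is checked as in Theorem 3. Along (17), the linearized errors satisfy
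$$\dot{\tilde\phi}=0,\qquad\dot{\tilde v}=-g\,\tilde\phi\times e_3,\qquad\dot{\tilde h}=\tilde v_3,$$
with outputs $b^\top(\tilde v+v\times\tilde\phi)$, $m\times\tilde\phi$ and $\tilde h$. Suppose the outputs vanish for all $t\ge0$. Then $\tilde\phi=sm$ for some scalar $s$. The first output equals $-sgt\,b^\top(m\times e_3)$ plus a bounded term, so $s=0$ by (4). Now $\tilde v$ is constant, horizontal and orthogonal to every $b(t)$, hence zero. The linearization is observable and periodic, so it is uniformly observable.

On $\mathcal M$, the linearized transverse model is
$$\dot\phi=\kappa_\omega u_\omega,\qquad\dot x_4=-g\phi_2+\kappa_au_{a,1},\qquad\dot x_5=\kappa_au_{a,3},\qquad\dot h=x_5,$$
with outputs $(x_4+\theta\phi_3)/\kappa_p$, $(m\times\phi)/\kappa_m$ and $h/\kappa_b$. It is controllable, and it is observable because $m_2\ne0$. Thus (A1) holds.

The periodic solution $\bar x=(2\rho\cos(2\pi t)e_3,0,0,0)$ at $\theta^*$ generates the limit signals in (A3). Theorem 4 therefore applies, with $F(\theta^*)=-\mathcal I'(\theta^*)$. On $\mathcal M$ the matrix $S$ is diagonal with $S_{22}=\kappa_a^2$. Hence $S_0\ge\kappa_a^2$, and $\Pi(\tau)>0$ for $\tau>0$.

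We next compute $\mathcal I'$. Since $A$ is nilpotent, integrating the logarithm of (1) gives
$$\int_{\mathbb R}\log\det(I+\mathcal G\mathcal G^*)\,dw=-2\pi\operatorname{tr}\bar A=4\pi\,\mathcal I.$$
Take the Schur complement of the magnetometer and barometer block, which does not depend on $\theta$. With the real positive definite matrix
$$\Lambda(w)=\big(w^2\kappa_\omega^{-2}I+\kappa_m^{-2}(I-mm^\top)\big)^{-1},$$
the complement equals
$$1+\kappa_p^{-2}\big(\theta^2\Lambda_{33}+(\kappa_a^2+g^2\Lambda_{22})/w^2\big).$$
There is no cross term, because the coefficient $\theta$ of $\phi_3$ is real and the coefficient $-g/(\mathrm iw)$ of $\phi_2$ is imaginary. Therefore
$$\mathcal I'(\theta)=\theta\gamma(\theta),\qquad\gamma(\theta)=\frac1{2\pi}\int_{\mathbb R}\frac{\Lambda_{33}\,dw}{\kappa_p^2+\theta^2\Lambda_{33}+(\kappa_a^2+g^2\Lambda_{22})/w^2}>0.$$
The integrand is at most $\kappa_\omega^2/(\kappa_p^2w^2+\kappa_a^2)$. This justifies the differentiation and shows that $\gamma$ is continuous.

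(a) We have $F(\theta^*)\ne0$. Since $\Pi>0$, the function $\theta(\tau)$ is a time change of a nonconstant solution of a scalar autonomous equation. It is therefore strictly monotone.

(b) By (16), $\theta'=-\Pi\gamma(\theta)\theta$, so $\theta$ remains in a compact interval. There $S_0$ and $H$ are bounded, and $S_0\ge\kappa_a^2$. Thus $\Pi$ exists for all $\tau$ and is bounded away from zero for $\tau\ge1$. Exponential decay follows.

(c) Each process in (14) is the sum of a mean proportional to $\rho$ and a centered part independent of $\rho$. Hence
$$F=-\mathcal I'+\rho^2F_1,\qquad F_1=\langle\bar\Psi^\top(\bar y-C\bar\eta)\rangle,$$
where the means $\bar\eta,\bar\ell,\bar\Psi$ and the signal $\bar y$ are taken at $\rho=1$. At $\theta^*$, the mean residual $\bar y-C\bar\eta$ vanishes. Differentiating the equation for $\bar\eta$ shows that the $\theta$-derivative of this residual there is $-\bar\Psi$. Thus $F_1(\theta^*)=0$ and $F_1'(\theta^*)=-H_1$, where $H_1=\langle|\bar\Psi|^2\rangle$.

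Suppose $\bar\Psi\equiv0$. Since $A$ and $B$ do not depend on $\theta$, this gives $\dot{\bar\ell}=A\bar\ell$, whose periodic solutions are constant. But $C\bar\ell=-(\partial_\theta C)\bar x$ is not constant. So $H_1>0$.

By the implicit function theorem, for large $\rho$ the only zero of $F$ in a fixed neighborhood of $\theta^*$ is
$$\theta^*-\frac{\gamma(\theta^*)\,\theta^*}{H_1\rho^2}+O(\rho^{-4}).$$
The solution moves monotonically toward this zero, and converges to it by the lower bound on $\Pi$ used in (b). ∎

The observer of Nyoba Tchonkeu et al. (2025) requires $S>0$, whereas exact tuning has a zero altitude entry. Making that entry positive does not change (15). For their error coordinates $N_i=0$, and the channel $(x_5,h)$ decouples from the rest of (14) and does not depend on $\theta$.

Moreover, $F(\theta^*)$ is analytic in their constant weights, and it is nonzero for the choice just described. Conclusion (a) therefore holds for almost every $S>0$ and $Q>0$ of the block form stated above.

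As an illustration, take $\epsilon=\sigma^{5/4}$. The flight (17) is uniformly observable, yet in the small-noise limit the exactly tuned Riccati observer abandons the true sideslip and tends to zero sideslip. On the same records, the observer (11) started at the true value has mean-square error $O(\sigma^{1/2})$ at every step.

## 7. Conclusion

For near-steady flights away from the magnetic meridian, the minimal yaw excitation for single-probe air-velocity estimation is of order $\sigma^{3/2}$. Above it, a scalar recursion attains the minimax error up to a constant. Exactly tuned Riccati observers with flat error coordinates can fail at the much larger amplitude $\sigma$, through a drift that has the same form for general nonlinear systems.

The results concern small white noise and flights that do not depend on that noise. Sharp constants, IMU biases, meridian headings and feedback through the estimate remain open.

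## Appendix A. Proof of Lemma 1

(a) Let $D^0$ be the data of the trim flight with the same state at time $k$. By (5), $D_k-D^0=O(\epsilon)$. The true pair $(V,z)$ equals the trim solution (10) at $(\vartheta_k,D^0)$, and it solves the six equations at $(\vartheta_k,D_k)$. By local uniqueness, it lies on the smooth branch. This gives $r(\vartheta_k,D_k)=0$ and the identities for $\mathsf V$ and $\mathsf R$.

By (10) and smoothness, uniformly in $|\vartheta|\le\bar v$,
$$\partial_\vartheta z=O(\epsilon),\qquad\partial_\vartheta V=\frac{z^0\times e_1}{\bar m^\top(z^0\times e_1)}+O(\epsilon).$$
The first estimate gives $\partial_\vartheta\mathsf R=O(\epsilon)$.

For $j\ge2$, the polynomial $p_j$ is orthogonal to affine functions. Also $\beta-e_1=O(\epsilon)$ and $\beta^\top(z^0\times e_1)=\psi_k$. Hence
$$\partial_\vartheta r_j=\int_0^1p_j\,(\beta-e_1)^\top(\partial_\vartheta V+gs\,\partial_\vartheta z)\,ds=\frac{\psi_{k,j}}{\bar m^\top(z^0\times e_1)}+O(\epsilon^2),$$
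where $\psi_{k,j}=\int_0^1p_j\psi_k$. The leading term does not depend on $\vartheta$, which proves the formula for $r$. Its denominator has modulus in $[\mu,1]$.

The Legendre differential equation and (5) give
$$\sum_jj(j+1)\psi_{k,j}^2\le\int_0^1s(1-s)\,\psi_k'(s)^2\,ds\le M^2\epsilon^2/6.$$
Since $J\ge M$, it follows that $\sum_{j>J}\psi_{k,j}^2\le\epsilon^2/6$. By (6), $\sum_{j=2}^J\psi_{k,j}^2\ge5\epsilon^2/6$. The bounds on $|\varphi_k|$ follow.

(b) Independence holds because different windows and signs use independent Wiener increments. The matrix $\tilde\Phi=\Phi^\pm\Phi^\top$ is orthogonal and satisfies
$$d\tilde\Phi=\sqrt2\,\sigma\kappa_\omega\,\tilde\Phi\circ(\Phi\,dW)^\times$$
for a standard Wiener process $W$. Two applications of the Burkholder–Davis–Gundy inequality give
$$\tilde\Phi(s)=I+\sqrt2\,\sigma\kappa_\omega\int_0^s(\Phi\,dW)^\times+O(\sigma^2)$$
in every $L^p$ with $p<\infty$, uniformly in $s$.

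The barometric integrals are exactly their true values plus Wiener integrals. They do not involve $h(k)$, since $p_1$ and $p_2$ have zero mean. Every other entry of $D_k^\pm$ is formed from $\Phi^\pm$ and bounded signals by finitely many products, time integrals and Itô integrals against $\sigma\,dW$. These operations preserve the form of the expansion. Its first-order term is a Wiener integral with bounded deterministic integrand, hence centered Gaussian with bounded covariance. ∎

## Appendix B. Proof of Theorem 4(i)

### B.1 An averaging lemma

Let $\mathsf M(\zeta)$ be Hurwitz, and let $\mathcal Q(\zeta,X,t)$ be a polynomial of degree at most two in $X$. Assume that $\mathsf M$, $\mathsf a(\zeta,t)$, $\mathsf D(\zeta)$ and the coefficients of $\mathcal Q$ are smooth in $\zeta$, with all $\zeta$-derivatives continuous and periodic in $t$. Let $\langle\mathcal Q\rangle(\zeta)$ be the average of $\mathcal Q$ in the periodic steady state of the frozen system
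$$dX=(\mathsf MX+\mathsf a)\,dt+\mathsf D\,dW.$$
Let $\bar\zeta$ solve $\bar\zeta'=\langle\mathcal Q\rangle(\bar\zeta)$ on $[0,\tau_1]$, and let $\mathcal K$ be a compact neighborhood of its path.

**Lemma 6.** *Let $X(0)=O(1)$ and $\zeta(0)\to\bar\zeta(0)$. Suppose that for some $\alpha\in(0,1/4)$, as long as $\zeta\in\mathcal K$ and $|X|\le\sigma^{-\alpha}$,*
$$dX=(\mathsf MX+\mathsf a+\varrho_1)\,dt+(\mathsf D+\varrho_2)\,dW,\qquad d\zeta=\sigma(\mathcal Q+\varrho_3)\,dt+\sigma\varrho_4\,dW.$$
*Suppose also that, for some deterministic $o_\sigma\to0$,*
$$|\varrho_1|+|\varrho_2|\lesssim(o_\sigma+e^{-ct})(1+|X|),\qquad|\varrho_3|\lesssim(o_\sigma+e^{-ct})(1+|X|^2),\qquad|\varrho_4|\lesssim1+|X|.$$
*Then $\zeta(\tau/\sigma)\to\bar\zeta(\tau)$ uniformly on $[0,\tau_1]$ in probability. With probability tending to one, $|X|<\sigma^{-\alpha}$ throughout.*

*Proof.* Let $t_*$ be the minimum of $\tau_1/\sigma$ and the exit time from the stated region. Let $\Xi(\zeta)$ solve $\mathsf M^\top\Xi+\Xi\mathsf M=-I$. Put $\mathcal V=(1+X^\top\Xi X)^p$, with $p\ge3$ and $2p\alpha>1$.

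Before $t_*$, the motion of $\zeta$ contributes $O(\sigma^{1-2\alpha})\mathcal V$ to the Itô drift of $\mathcal V$. For small $\sigma$, the whole drift is therefore at most $(-c_1+c_2e^{-ct})\mathcal V+c_2$, with constants $c_1,c_2>0$. Multiply $\mathcal V$ by $\exp(-c_2\int_0^te^{-cs}ds)$, which is bounded above and away from zero, and take expectations. This gives
$$\mathbb E\mathcal V(t_*)+\mathbb E\int_0^{t_*}\mathcal V\,dt\lesssim1/\sigma.\tag{18}$$
Hence $\mathbb P(|X(t_*)|=\sigma^{-\alpha})\lesssim\sigma^{2p\alpha-1}\to0$.

For the frozen system, with generator $\mathcal L$, let $\bar{\mathcal Q}(s)$ be the steady-state expectation of $\mathcal Q$ at time $s$. Define
$$\Upsilon(\zeta,X,t)=\int_t^\infty\big(\mathbb E[\mathcal Q(\zeta,X_s,s)\mid X_t=X]-\bar{\mathcal Q}(s)\big)ds-\int_0^t\big(\bar{\mathcal Q}(s)-\langle\mathcal Q\rangle\big)ds.$$
The first integrand and its $\zeta$-derivatives decay exponentially. Thus $\Upsilon$ is of degree at most two in $X$, smooth in $\zeta$ and periodic in $t$. It solves $(\partial_t+\mathcal L)\Upsilon=\langle\mathcal Q\rangle-\mathcal Q$. Itô's formula yields
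$$d(\zeta+\sigma\Upsilon)=\sigma\langle\mathcal Q\rangle(\zeta)\,dt+\sigma\varrho_5\,dt+\sigma\varrho_6\,dW,$$
with $|\varrho_5|\lesssim(o_\sigma+\sigma+e^{-ct})(1+|X|^4)$ and $|\varrho_6|\lesssim1+|X|^3$.

Up to time $t_*$, the three error terms are small:

- The corrector satisfies $\sigma|\Upsilon|\lesssim\sigma^{1-2\alpha}$.
- By (18), $\sigma\,\mathbb E\int_0^{t_*}|\varrho_5|\,dt\lesssim o_\sigma+\sigma^{1-4\alpha}$.
- By (18) and Doob's inequality, the supremum of the martingale term has second moment $O(\sigma)$.

Gronwall's inequality gives $\sup_{t\le t_*}|\zeta(t)-\bar\zeta(\sigma t)|\to0$ in probability. In particular, the probability that $\zeta$ leaves $\mathcal K$ tends to zero. ∎

### B.2 Rescaling the observer

Put $\eta=\hat x/\sigma$, $q=P_{12}$ and $\Pi=\sigma P_{22}$. Let $\Sigma(\theta_0)+\tilde\Sigma(t)$ be the solution of $\dot P=\mathrm{Ric}_{\theta_0}(P)$ starting from $P^0_{11}$. By (A1), $\|\tilde\Sigma(t)\|\lesssim e^{-2ct}$ for some $c>0$, which we now fix. Define $\Omega$ and $\varpi$ by
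$$P_{11}=\Sigma(\hat\theta)+\tilde\Sigma(t)+\sqrt\sigma\,\Omega,\qquad\varpi=e^{-ct}(\hat\theta-\theta_0)/\sqrt\sigma.$$
We apply Lemma 6 with $X=(\eta,q,\Omega,\varpi)$ and $\zeta=(\hat\theta,\Pi)$.

In this subsection, matrices are evaluated at $(0,\hat\theta)$. The symbol $\mathcal O(\sigma^j)$ denotes a quantity, or a differential with drift and diffusion coefficients, bounded by $\sigma^j$ times a fixed polynomial in $|X|$. The differentials $d\bar U$ and $d\nu$ are as in (14), but formed with $u/\sigma$ and $y/\sigma$.

Since $\mathsf h$ vanishes on $\mathcal M$, Taylor's formula gives
$$\mathrm D\mathsf h(\hat\xi)\,P=[\,CP_{11}\ \ \chi\,]+\mathcal O(\sigma),\qquad\chi=Cq+\big[(\partial_1C)\eta\ \cdots\ (\partial_dC)\eta\big]\Pi.$$
Thus $L=\mathcal O(1)$, and
$$d\delta=\sigma\,(P_{11}C^\top Q\,d\nu,\ \chi^\top Q\,d\nu)+\mathcal O(\sigma^2).$$

The first block column of $d\mathcal A$ is $\mathrm D_xf\,dt+\mathcal O(\sigma)$. Since $f$ vanishes on $\mathcal M$, the second block column is $\sigma\,d\mathcal B+\mathcal O(\sigma^2)$, where the $i$-th column of $d\mathcal B$ is
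$$(\partial_i\mathrm D_xf)\eta\,dt+\partial_iG\,d\bar U+\Gamma[(P_{11}C^\top Q\,d\nu,0)](0,e_i).$$
Here (A2) has removed the contribution of the $\theta$-component of $d\delta$. Let $d\mathcal B_1$ and $d\mathcal B_2$ be the upper and lower blocks of $d\mathcal B$. Then (13) becomes
$$\begin{aligned}
d\eta&=A\eta\,dt+B\,d\bar U+P_{11}C^\top Q\,d\nu+\mathcal O(\sigma),\\
dq&=(Aq+P_{11}A_2^\top+S_{12}-P_{11}C^\top Q\chi)\,dt+d\mathcal B_1\Pi+\mathcal O(\sigma),\\
dP_{11}&=\mathrm{Ric}_{\hat\theta}(P_{11})\,dt+\mathcal O(\sigma),\\
d\hat\theta&=\sigma\big(A_2\eta\,dt+B_2\,d\bar U+\chi^\top Q\,d\nu\big)+\mathcal O(\sigma^2),\\
d\Pi&=\sigma\big((A_2q+q^\top A_2^\top+S_{22}-\chi^\top Q\chi)\,dt+d\mathcal B_2\Pi+\Pi\,d\mathcal B_2^\top\big)+\mathcal O(\sigma^2).
\end{aligned}\tag{19}$$
The terms $\mathsf r_1$ and $\mathsf r_2$ are absorbed in the remainders, because $P=\mathcal O(\sigma^{-1})$.

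Subtract the equation for $\tilde\Sigma$ from the third line, and use the identity $\mathrm{Ric}_\theta(\Sigma+Z)=\bar AZ+Z\bar A^\top-ZC^\top QCZ$. This gives
$$d\Omega=(\bar A\Omega+\Omega\bar A^\top)\,dt+O\big(e^{-ct}(\|\Omega\|+|\varpi|)\big)dt+\mathcal O(\sqrt\sigma),$$
$$d\varpi=-c\varpi\,dt+\mathcal O(\sqrt\sigma).$$

Choose $\alpha$ so small that every $\mathcal O(\sqrt\sigma)$ term is $O(\sigma^{1/4})$ when $|X|\le\sigma^{-\alpha}$. In the other four lines of (19), replace $P_{11}$ by $\Sigma(\hat\theta)$ and $(u,y)/\sigma$ by $(\bar u,\bar y)$. The resulting errors obey the bounds of Lemma 6.

The frozen fast system is linear with additive noise. Its matrix is block triangular, with diagonal blocks $\bar A$, the Lyapunov operator of $\bar A$, and $-cI$. It is therefore Hurwitz. The slow drift has degree at most two in $X$, so Lemma 6 applies.

In the frozen steady state, $\eta$ is given by (14), and
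$$q=q_0+[\ell_1\ \cdots\ \ell_d]\,\Pi,\qquad\chi=Cq_0+\Psi\Pi.$$
Since $\bar u$ and $\bar y$ have zero mean and $\bar A$ is invertible, $\langle\eta\rangle=\langle\ell_i\rangle=0$. Averaging the last two lines of (19) now gives (15). The bound $|X|<\sigma^{-\alpha}$ gives $\hat x\to0$, $\sigma P_{11}\to0$ and $\sigma P_{12}\to0$.

### B.3 The bound on $S_0$

Put
$$\mathbf A=\begin{bmatrix}A&0\\A_2&0\end{bmatrix},\qquad\mathbf C=[\,C\ \ 0\,],\qquad\mathbf P=\begin{bmatrix}\Sigma&q_0\\q_0^\top&0\end{bmatrix},\qquad\mathbf L=\mathbf P\mathbf C^\top Q.$$
The definitions of $\Sigma$, $q_0$ and $S_0$ are equivalent to
$$(\mathbf A-\mathbf L\mathbf C)\mathbf P+\mathbf P(\mathbf A-\mathbf L\mathbf C)^\top+S+\mathbf LQ^{-1}\mathbf L^\top=\operatorname{diag}(0,S_0).$$
The matrix $T=[\,-(A_2-q_0^\top C^\top QC)\bar A^{-1}\ \ \ I_d\,]$ satisfies $T(\mathbf A-\mathbf L\mathbf C)=0$. Multiplying by $T$ on the left and $T^\top$ on the right gives
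$$S_0=T(S+\mathbf LQ^{-1}\mathbf L^\top)T^\top\ge TST^\top.\qquad∎$$
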